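# ASYMPTOTIC OPTIMALITY OF HIERARCHICAL DECOMPOSITION IN REGULAR ECONOMIC MODELS WITH LIMITED COMMUNICATION

Claude

*Autonomous unpublished manuscript*

Kydland showed that an ordering of the divisions can replace some of the instructions of a central unit. We ask whether any other arrangement could replace more. Let $g$ be the number of prices or goals needed under the best ordering. We consider all economies whose marginal profits are close, in the Lipschitz norm, to those of a fixed strictly concave quadratic economy. Suppose that a fully informed center broadcasts $B$ bits, that the divisions then exchange $T\ge1$ arbitrary messages of $C\ge L$ bits, and that the optimal plan is found to $L$ binary places. We prove that $B+T\log(TC)\ge gL-O(\sqrt{TL})$. When the quadratic economy is generic, one hierarchical pass attains $B=gL+O(1)$. It is therefore asymptotically optimal among all procedures with $T\log(TC)=o(L)$. The results also hold for block-angular linear programs that finely approximate these economies, and for nearly affine systems of coupled equations.

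## 1. Introduction

How much a central unit must tell its divisions is an old question in the theory of decentralization. In linear models, Dantzig-Wolfe [7] delegate prices and weights, and Charnes-Clower-Kortanek [5] delegate prices and preemptive goals. Kydland [11] observed that an ordering can do part of this work. If division $j$ has $r_j$ degrees of freedom and is the last user of $m_{0j}$ resources, it can be given the remainders of these resources together with only $r_j-m_{0j}$ goals.

Each of these results shows that certain instructions are sufficient. They leave open whether the divisions could manage with fewer. The center might send coded signals. The divisions might act several times, change their order as they learn, or exchange long descriptions of their technologies.

Earlier lower bounds concern different questions. Hurwicz [10] and Mount-Reiter [12] measure the whole message needed to verify an allocation. Cummings et al. [6] isolate the broadcast of a fully informed coordinator. They give upper bounds using a price for every shared resource, and lower bounds for matching problems, but their agents cannot communicate. Tsitsiklis-Luo [14] and Assadi-Karpov-Zhang [1] study communication in optimization when there is no informed center.

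The purpose of this paper is to determine how much central direction is needed when the divisions may also talk. For the regular, nearly affine models defined below, the answer at high accuracy is Kydland's count, minimized over orderings. It remains the answer even if the conversation is long enough to transmit the optimal plan many times over, provided that $T\log(TC)=o(L)$. No restriction is placed on the content of the messages, and randomization is allowed.

The sequential procedure itself is due to Kydland in the linear case, and is known in numerical analysis as tearing [2]. Our contribution is the lower bound with the exact coefficient $g$ for every pattern of couplings. The proof shows that, on a suitable family of problems, a successful procedure implicitly orders the divisions at every scale of precision and must pay for each of these orderings.

In §2 we define the procedures and prove the bounds. In §3 we apply them to prices, goals and linear programs. Examples follow in §4 and concluding comments in §5.

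## 2. Hierarchical Decomposition and General Procedures

Consider the master problem

$$\text{(M)}\qquad \text{maximize}\ \sum_{j=1}^p f_j(x_j)\qquad\text{s. t.}\quad \sum_{j\in D_i}x_{ij}=d_i,\quad i=1,\dots,m.$$

Here $D_i$ is the set of users of resource $i$, with $|D_i|\ge2$. The vector $x_j$ lists the net amounts used by division $j$, and $f_j$ is its privately known concave profit function. The optimality conditions are that the resources balance and that all users of a resource attach the same marginal profit, or price, to it.

It is convenient to treat a more general **system**. There are finitely many *links*. Link $i$ joins a set $D_i$ of at least two divisions, each of which has a variable $z_{ij}$. A link is of one of two kinds:

- a *balance*, which requires $\sum_{j\in D_i}z_{ij}=d_i$;
- a *common variable*, which requires the $z_{ij}$ to be equal, and counts as $|D_i|-1$ equations.

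The variables of division $j$ form a vector $z_j=(x_j,y_j)\in\mathbb R^{r_j}\times\mathbb R^{n_j}$. They obey a privately known relation

$$y_j=\varphi_j(x_j).$$

We assume that the number of link equations is $r=\sum r_j$, and we put $n=\sum n_j$. The optimality conditions of (M) have this form, with $\varphi_j=\nabla f_j$ and one link of each kind per resource. We call this case an **economy**.

Fix a *reference system* with exactly one solution, in which each $\varphi_j^0$ is affine with matrix $G_j$. The class $\mathcal F$ consists of all systems with

$$\varphi_j=\varphi_j^0+h_j,\qquad |h_j(x)|\le\eta,\qquad |h_j(x)-h_j(x')|\le\eta|x-x'|.$$

For economies we require that $G_j$ be symmetric and negative definite and that $h_j$ be a gradient. The number $\eta>0$ is fixed and sufficiently small. The reference is **regular** if every square submatrix of every $G_j$ is nonsingular. This holds generically, also among symmetric matrices.

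Norms are maximum norms, logarithms are binary, and $L=\log(1/\varepsilon)\ge2$. The letter $A$ denotes a constant, at least 1, that depends only on the reference and on $\eta$. It may change from line to line.

Let $e(x)$ be the vector of violations of the link equations when $y_j=\varphi_j(x_j)$. This map is a small Lipschitz perturbation of a nonsingular affine map. By the contraction principle, every system in $\mathcal F$ has a unique solution $\bar z$, these solutions are uniformly bounded, and

$$A^{-1}|x-\bar x|\le|e(x)|\le A|x-\bar x|.\tag{1}$$

**Definition 1.** Let $J$ be a set of divisions not containing $j$. It *settles* a common variable $i$ of division $j$ if $D_i\cap J\neq\emptyset$. It settles a balance $i$ of division $j$ if $D_i\setminus\{j\}\subseteq J$. Let $k_j(J)$ be the number of links of $j$ settled by $J$. Given an ordering $\sigma$, let $k_j$ be this number for the set of predecessors of $j$, and put

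$$g(\sigma)=\sum_j(r_j-k_j)^+,\qquad g=\min_\sigma g(\sigma).$$

The value of a settled variable can be read off from the variables of the divisions in $J$. The function $k_j(J)$ is nondecreasing in $J$. In any ordering a balance is counted once and a common variable $|D_i|-1$ times. Thus $\sum k_j=\sum r_j$, and

$$g(\sigma)=\sum_j(k_j-r_j)^+.\tag{2}$$

**Definition 2.** A *$(B,T,C)$-procedure* has three stages.

1. The center, knowing all the $\varphi_j$, broadcasts a string of $B$ bits.
2. The divisions broadcast $T$ strings of $C$ bits, one at a time. The previous broadcasts determine the next speaker. Its message is any function of these broadcasts and its own $\varphi_j$.
3. Each division chooses $\hat x_j$ as a function of the broadcasts and its own $\varphi_j$.

All rules may use random coins. The procedure is *$\varepsilon$-accurate* if, for every system in $\mathcal F$, with probability at least $1/2$ we have $|\hat x_j-\bar x_j|\le\varepsilon$ for all $j$.

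We first record what hierarchical decomposition achieves.

**THEOREM 1.** *If the reference is regular, there is a deterministic $\varepsilon$-accurate procedure with $B\le gL+A$, $T=p$ and $C\le AL$.*

**PROOF.** By regularity, any $r_j$ coordinates of $(x_j,\varphi_j^0(x_j))$ form an invertible affine function of $x_j$. For small $\eta$, the same coordinates therefore determine $(x_j,\varphi_j(x_j))$, with a uniform Lipschitz constant.

Take an ordering with $g(\sigma)=g$. Division $j$ obtains $\min(r_j,k_j)$ settled coordinates from its predecessors. The center supplies $(r_j-k_j)^+$ further coordinates of $\bar z_j$, which we call *directives*. The division computes $z_j$ and announces it.

With exact numbers this produces $\bar z$. Each of the $p$ steps magnifies errors by at most a constant, so it suffices to round to precision $\varepsilon/A$. All numbers are bounded, and each takes $L+O(1)$ bits. Q.E.D.

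The main result is the following converse. It does not require regularity.

**THEOREM 2.** *For the class $\mathcal F$, whether of systems or of economies, every $\varepsilon$-accurate procedure with $T\ge1$ and $C\ge L$ satisfies*

$$B+T\log(TC)\ \ge\ gL-A\sqrt{TL}.\tag{3}$$

The nested construction in Step 1 is in the spirit of pointer chasing [13] and of the recursive instances in [1] and [4]. Step 2 adapts the density-restoring partition of [8] and [9]. Steps 3–5 extract the orderings.

**PROOF.** We may assume $T\le L$, since otherwise (3) is trivial. Let $\lambda$ be a large constant multiple of 3, and put

$$N=2^{\lceil\sqrt{L/T}\rceil},\qquad M=\lambda N,\qquad K=\left\lfloor\frac{L-2}{\log M}\right\rfloor.$$

Then

$$T\log M+K\le A\sqrt{TL},\qquad K\log M\ge L-A\sqrt{TL},\qquad \varepsilon\le M^{-K}/4.\tag{4}$$

If $K=0$, (3) is again trivial, so let $K\ge1$.

*Step 1. A family of systems.* A *word* $w$ consists of letters $w_{j\ell}\in\{0,\dots,N-1\}^{n_j}$ for $1\le j\le p$ and $1\le\ell\le K$. Put

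$$u_j(w)=\sum_{\ell=1}^K M^{-\ell-1}w_{j\ell}.$$

Let $z(w)$ be the solution of the system with the constant perturbations $h_j=u_j(w)$. These solutions are uniformly bounded.

For each division we construct a finite forest of *cells* in $\mathbb R^{r_j}$. The cells of level 1 are those half-open cubes of a shifted grid of mesh $1/M$ that contain some $x_j(w)$. The *core* of a cell is the concentric cube with one third of its side. For $\ell<K$, the children of a cell of level $\ell$ are the cubes of side $M^{-\ell-1}$ that tile its core. If $r_j=0$, there is one cell at each level.

Call $w$ *admissible* if every $x_j(w)$ lies in the core of a cell of level $K$. This means that, relative to the origin of the grid, the base-$M$ digits in positions $2,\dots,K+1$ of each coordinate lie in $[M/3,2M/3)$. For independent uniform shifts this has probability $3^{-rK}$. Fix shifts for which at least this fraction of the words is admissible. For an admissible word, let $Q_{j\ell}(w)$ be the cell of level $\ell$ containing $x_j(w)$.

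A *table* $\theta_j$ assigns a letter to each cell of division $j$. To turn it into a perturbation, take a smooth function $\chi$ supported in $(-\frac12,\frac12)^{r_j}$ and equal to 1 on $[-\frac14,\frac14]^{r_j}$. For systems put $\Psi(\xi,\omega)=\chi(\xi)\omega$. For economies put $\Psi(\xi,\omega)=\nabla_\xi\big(\chi(\xi)\,\omega\cdot\xi\big)$. Define

$$h_j(x)=\sum_Q M^{-\ell(Q)-1}\,\Psi\big(M^{\ell(Q)}(x-x_Q),\,\theta_j(Q)\big),$$

where $\ell(Q)$ and $x_Q$ are the level and center of $Q$. For economies this is a gradient.

The term for $Q$ vanishes outside $Q$, and it equals the constant $M^{-\ell(Q)-1}\theta_j(Q)$ near the core of $Q$. Its derivative is $O(1/\lambda)$, with a constant depending only on $\chi$. A point lies in the core of every cell containing it, except possibly the smallest. So at most one term has a nonzero derivative at any point. The values of the terms are bounded by a geometric series with sum $O(1/\lambda)$. For a sufficiently large $\lambda$, every $\theta=(\theta_1,\dots,\theta_p)$ therefore defines a member of $\mathcal F$.

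Choose all table entries independently and uniformly. Say that $\theta$ *realizes* an admissible word $w$ if

$$\theta_j(Q_{j\ell}(w))=w_{j\ell}\quad\text{for all }j,\ell.$$

In that case $h_j(x_j(w))=u_j(w)$, so $z(w)$ is the solution of the system $\theta$. Two realized words thus have the same cells, and hence the same letters. Each admissible word is realized with probability $N^{-nK}$, and these events are disjoint. Some word is therefore realized with probability at least $3^{-rK}$.

Call a run *successful* if a word $w$ is realized and $\hat x_j\in Q_{jK}(w)$ for all $j$. By (4), an accurate run in which a word is realized is successful. By averaging, we can fix the coins and fix one string of the center, to be used for all $\theta$, so that

$$\Pr(\text{success})\ge 2^{-B-1}3^{-rK}.\tag{5}$$

We now bound the success probability of this deterministic conversation from above.

*Step 2. Exposing cells.* A set of cells is *closed* if it contains the ancestors of its members. For the analysis we enlarge the public history of the conversation, maintaining three properties.

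(a) Given the history, $\theta$ is uniform on a product $X_1\times\dots\times X_p$.

(b) All tables in $X_j$ agree on a closed set $I_j$ of *exposed* cells.

(c) If adding $\nu$ cells to $I_j$ gives a closed set, any specified entries on these cells have probability at most $(2N^{-n_j})^\nu$ in $X_j$.

Initially no cell is exposed. When $j$ speaks, divide $X_j$ into at most $2^C$ classes according to its message. Subdivide each class by repeating the following operation on the set $Y$ of its remaining tables. Choose a maximal closed $I'\supseteq I_j$ for which some assignment on $I'\setminus I_j$ has frequency at least $(2N^{-n_j})^{|I'\setminus I_j|}$ in $Y$. Such a set exists because $I_j$ qualifies. Remove the tables with this assignment and make them one part.

The history records the part containing $\theta_j$. This part becomes $X_j$, and its set $I'$ becomes $I_j$. Properties (a) and (b) are preserved, and a failure of (c) would contradict the maximality of $I'$.

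To count exposed cells, let $U_j$ be the number of unexposed cells of $j$, and put

$$\delta_j=\log\big(N^{n_jU_j}/|X_j|\big)\ge0.$$

Initially $\delta_j=0$. Suppose that a step exposes $\nu$ new cells, and that its part was removed from the remainder $Y$. The part has at least $|Y|(2N^{-n_j})^\nu$ members. So $\delta_j$ increases by at most $\log(|X_j|/|Y|)-\nu$, where $X_j$ is the set before the step.

Put $\Lambda=gL+\log T$. Within one message class, all tables removed when $|Y|<2^{-C-\Lambda}|X_j|$ belong to the first such remainder. Over all classes, they have conditional probability at most $2^{-\Lambda}$. Since the $\delta_j$ remain nonnegative, except with probability $T2^{-\Lambda}=2^{-gL}$ the conversation exposes at most

$$E=\lfloor T(C+\Lambda)\rfloor\le ATC\tag{6}$$

cells.

We append $p$ final steps. At step $T+j$, division $j$ names the cell of level $K$ containing $\hat x_j$, if there is one. It exposes this cell and its ancestors, with their entries. Properties (a) and (b) persist. Property (c) persists for every division that has not yet taken its final step.

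*Step 3. Guessing the relevant cells.* Fix a list $\gamma\in\{0,\dots,E\}^T$ and an enumeration of all cells. We use them to *mark* a chain of exposed cells for each division. Initially nothing is marked, and a step changes only the marks of the speaker.

After step $t\le T$, the speaker's marked cells are its $\gamma_t$-th exposed cell and the ancestors of that cell. After a final step, they are the named cell and its ancestors. If there is no such cell, the speaker has no marks. The *depth* of a division is the number of its marked cells.

An admissible word $w$ *fits up to $t$* if the following holds for every $j$ after each of the first $t$ steps: the exposed cells among $Q_{j1}(w),\dots,Q_{jK}(w)$ are exactly the marked cells of $j$, and their entries are the corresponding letters of $w$.

Let $\Omega_t$ be the event that some word fits up to $t$. It is determined by the history through step $t$, and $\Omega_t\subseteq\Omega_{t-1}$. On $\Omega_t$ no depth has decreased. Let $\Omega(\gamma)$ be the event that $\Omega_{T+p}$ holds and all final depths equal $K$.

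Consider a successful run whose conversation exposes at most $E$ cells. Let $\gamma_t$ point to the speaker's deepest exposed cell on the chain of the realized word, with $\gamma_t=0$ if there is none. Then $\Omega(\gamma)$ holds. Consequently

$$\Pr(\text{success})\le2^{-gL}+\sum_\gamma\Pr(\Omega(\gamma)).\tag{7}$$

*Step 4. The probability of an advance.* Keep $\gamma$ fixed, and condition on a history through step $t-1$ for which $\Omega_{t-1}$ holds. Let $a_1,\dots,a_p$ be the depths, let $j$ be the next speaker, and write $a=a_j$. For $a<\ell\le K$ put

$$J_\ell=\{j':a_{j'}\ge\ell\},\qquad \Delta_\ell=r_j-k_j(J_\ell).$$

The sets $J_\ell$ shrink as $\ell$ grows, so $\Delta_\ell$ is nondecreasing. Put $\rho=2\lambda^n$. We claim that, for $a<b\le K$,

$$\Pr(\Omega_t,\ \text{new depth of }j\ge b)\le AM^n\rho^{\,b-a}M^{\Delta_{a+1}+\dots+\Delta_b}.\tag{8}$$

Let $w$ and $w'$ fit up to $t-1$. For each division $j'$ they share the first $a_{j'}$ cells and letters. Since $y_{j'}=\varphi^0_{j'}(x_{j'})+u_{j'}$, we get

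$$|z_{j'}(w)-z_{j'}(w')|\le AM^{-a_{j'}}.$$

For depth zero this follows from boundedness.

For a link $i$ of $j$, let $\alpha_i$ be the largest $\ell>a$ such that $J_\ell$ settles $i$, or let $\alpha_i=a$ if there is none. Both $z(w)$ and $z(w')$ satisfy the link equations. Hence

$$|z_{ij}(w)-z_{ij}(w')|\le AM^{-\alpha_i}.$$

The points $z_j(w)$ of the fitting words are therefore covered by at most $AM^{\sum_i(b-\alpha_i)^+}$ cubes of side $M^{-b}$. Counting the unsettled links level by level gives

$$\sum_i(b-\alpha_i)^+=\sum_{\ell=a+1}^b\big(r_j+n_j-k_j(J_\ell)\big)=\sum_{\ell=a+1}^b(n_j+\Delta_\ell).$$

Within one such cube there are at most $2^{r_j}$ possibilities for $Q_{jb}(w)$. Also $u_j=y_j-\varphi_j^0(x_j)$ varies by at most $AM^{-b}$. Thus $\lfloor M^{b+1}u_j\rfloor$ takes at most $AM^n$ values, and it determines $w_{j1},\dots,w_{jb}$. Altogether the fitting words give at most

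$$AM^n\,M^{\sum_{\ell=a+1}^b(n_j+\Delta_\ell)}$$

different lists $(Q_{jb}(w),w_{j1},\dots,w_{jb})$.

For the event in (8) to occur, $\theta_j$ must agree with one of these lists on its cells of levels $a+1,\dots,b$. These cells are unexposed before step $t$, and adding them to $I_j$ gives a closed set. By (c), each list has probability at most

$$(2N^{-n_j})^{b-a}\le(\rho M^{-n_j})^{b-a}.$$

Summing over the lists proves (8).

Now put $\Phi(b)=\sum_{\ell=a+1}^b(-\Delta_\ell)^+$. For $a\le b\le K$ we have

$$\Pr(\Omega_t,\ \text{new depth of }j=b)\le AM^n\rho^{\,b-a}M^{-\Phi(b)}.\tag{9}$$

This is trivial if $\Phi(b)=0$. Otherwise apply (8) at the last level $b'\le b$ with $\Delta_{b'}<0$. Because the negative $\Delta_\ell$ come first, their sum up to $b'$ is exactly $-\Phi(b)$.

*Step 5. One ordering for each level.* Put $W_0=1$. If $\Omega_t$ fails, put $W_t=0$. Otherwise, with $a$, $b$ and $\Phi$ referring to step $t$, put

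$$W_t=W_{t-1}\,(2\rho)^{-(b-a)}M^{\Phi(b)}.$$

By (9), the conditional expectation of $W_t$ is at most $AM^nW_{t-1}\sum_{b\ge a}2^{-(b-a)}$. Hence

$$\mathbb E\,W_{T+p}\le(2AM^n)^{T+p}.$$

On $\Omega(\gamma)$ the advances $b-a$ add up to $pK$. Fix a level $\ell$. The divisions reach depth at least $\ell$ one at a time, and this defines an ordering $\sigma_\ell$. When $j$ does so, $J_\ell$ is precisely its set of predecessors in $\sigma_\ell$. By (2), level $\ell$ contributes $g(\sigma_\ell)\ge g$ to the sum of the exponents $\Phi$. Thus $W_{T+p}\ge(2\rho)^{-pK}M^{gK}$ on $\Omega(\gamma)$.

Markov's inequality, together with (5) and (7), now gives

$$2^{-B-1}3^{-rK}\le2^{-gL}+(E+1)^T(2AM^n)^{T+p}(2\rho)^{pK}M^{-gK}.$$

The first term on the right is no larger than the second. Taking logarithms and using (6), we obtain

$$B+T\log(TC)\ge gK\log M-A(T\log M+K).$$

By (4), this proves (3). Q.E.D.

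**COROLLARY.** *Let the reference be regular and let $L\to\infty$. If $T\ge p$, $C\ge AL$ and $T\log(TC)=o(L)$, the least $B$ for which an $\varepsilon$-accurate procedure exists is $(g+o(1))L$. One hierarchical pass attains this bound.*

Inequality (3) values a message of $C$ bits at only about $\log C$ bits of central direction. The next theorem shows that this is the right order.

**THEOREM 3.** *Let the reference be regular, let $C\ge AL$, and let $q\ge0$ be an integer. There is a deterministic $\varepsilon$-accurate procedure with $T=(q+1)p$ and*

$$B\le\Big(gL+A-q\log\frac{C}{AL}\Big)^+.$$

*For an economy with two divisions, $T=q+1$ suffices.*

**PROOF.** We may assume $g>0$. Let $x(\xi)$ be the result of an exact hierarchical pass with trial directives $\xi\in\mathbb R^g$, and let $\bar\xi$ be the correct directives. The pass is Lipschitz in $\xi$, and the directives are coordinates of the resulting $z$. By (1), $|e(x(\xi))|$ is within constant factors of $|\xi-\bar\xi|$. Let $\varepsilon_1=\varepsilon/A$ be the precision required of the directives in Theorem 1.

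Suppose that $\bar\xi$ is publicly known to lie in a cube of radius $s$, where initially $s=O(1)$. With $p$ messages the divisions can carry out $R=\lfloor C/(AL)\rfloor$ rounded passes in parallel, on a grid in this cube. With sufficiently fine rounding, the trial with the smallest computed violation is within $\max(AsR^{-1/g},\varepsilon_1)$ of $\bar\xi$. It becomes the center of the next cube.

Repeat this $q$ times. The central unit can foresee the last cube, and its string locates $\bar\xi$ within that cube to precision $\varepsilon_1$. After enlarging $A$, this takes at most the stated number of bits. A final pass completes the procedure.

In an economy with two divisions we have $g=m$, and we take the $m$ prices as directives. One division lists its demands at the trial prices. The other selects the best trial, names it, and lists its own demands on the next grid, all in one message. After $q$ lists, one further message names the last cube. Each division then chooses its demand at the prices indicated by the central unit. Q.E.D.

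Taking $C=L^2$ and $T=O(L/\log L)$ gives $B=0$ for large $L$. So when $g>0$, the condition $o(L)$ in the Corollary cannot be replaced by $O(L)$.

For a regular economy with two divisions, Theorems 2 and 3 also give the exact rate of substitution. If $T\to\infty$, $T\log L=o(L)$ and $T\log C\sim\alpha L$ with $0<\alpha\le m$, the least $B$ is $(m-\alpha+o(1))L$.

## 3. Application in Central Planning

Consider first the number of prices that the center must announce. In an ordering of an economy, let division $j$ be the first user of $o_j$ resources and the last user of $m_{0j}$. Its predecessors settle $r_j-o_j$ prices and $m_{0j}$ quantities. Since $\sum o_j=m$,

$$g=\min_\sigma\sum_j(o_j-m_{0j})^+=m-\max_\sigma\sum_j\min(o_j,m_{0j}).\tag{10}$$

All $g$ directives can be prices of resources that are being used for the first time.

Formula (10) shows that **$g=m$ if and only if no two resources have exactly one user in common.** Indeed, $g<m$ means that in some ordering a division $j$ is the last user of one resource $i$ and the first user of another resource $i'$. This forces $D_i\cap D_{i'}=\{j\}$. Conversely, given such a pair, put $D_i\setminus\{j\}$ first, then $j$, and then the rest.

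When $g=m$, a conversation with $T\log(TC)=o(L)$ cannot save the center any fixed fraction of one price. When $g<m$ and the reference is regular, the divisions can set $m-g$ of the prices themselves.

If every resource has two users, the divisions and resources form a graph. Then $2g=\min_\sigma\sum_j|o_j-m_{0j}|$ is its minimum imbalance, which Biedl et al. [3] proved NP-hard to compute.

We turn next to linear programs. Let $1/\varepsilon$ be an integer. Let $\Gamma_j$ be the grid of mesh $\varepsilon$ in a fixed box with integer corners that contains all the $\bar x_j$ with a sufficient constant margin. For an economy in $\mathcal F$, normalized by $f_j(0)=0$, consider

$$\text{(LP)}\qquad\begin{aligned}&\text{maximize}&&\sum_j\sum_{x\in\Gamma_j}f_j(x)\,\mu_{jx}\\&\text{s. t.}&&\sum_{x\in\Gamma_j}\mu_{jx}=1\ \ \text{for all }j,\\&&&\sum_{j\in D_i}\sum_{x\in\Gamma_j}x_i\,\mu_{jx}=d_i\ \ \text{for all }i,\qquad\mu\ge0.\end{aligned}$$

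This is a block-angular program in which only the objective coefficients are private. Division $j$ must choose its own activity levels $\mu_{jx}$.

**THEOREM 4.** *Fix $\beta>0$. Suppose that a procedure with $T\ge1$ and $C\ge L$ finds, for each program* (LP) *and with probability at least $1/2$, a feasible solution within $\beta\varepsilon^2$ of the optimal value. Then* (3) *holds, with $A$ depending also on $\beta$. If the reference is regular and $\beta$ is a sufficiently large constant, such a solution can be found with $B\le gL+A$, $T=p$ and $C\le AL$.*

**PROOF.** Let $\bar v_j$ be the optimal prices in (M) of the resources used by $j$. The function $f_j(x)-\bar v_j\cdot x$ is maximized at $\bar x_j$. Its shortfall at $x$ lies between $A^{-1}|x-\bar x_j|^2$ and $A|x-\bar x_j|^2$. For feasible $\mu$ the price terms cancel. So the value of (M) exceeds the profit of $\mu$ by an amount within constant factors of

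$$\sum_j\sum_x\mu_{jx}|x-\bar x_j|^2.\tag{11}$$

Writing each $\bar x_j$ as a mixture of the corners of its grid cube shows that the value of (LP) is within $A\varepsilon^2$ of that of (M). For a solution within $\beta\varepsilon^2$ of optimal, (11) is therefore $O(\varepsilon^2)$. Its means $\sum_x\mu_{jx}x$ are within $O(\varepsilon)$ of $\bar x_j$. Theorem 2 now applies, with $L$ reduced by a constant.

For the upper bound, each division selects by a fixed rule a profit function from its class that agrees with its objective coefficients. The center makes the same selections. Apply Theorem 1 to this economy. Each division adopts its announced quantities, except that the last user of each resource takes the exact remainder. Each then represents its quantities as a mixture of the corners of a grid cube. The result is feasible and (11) is $O(\varepsilon^2)$. Since the value of (M) bounds that of (LP), the proof is complete. Q.E.D.

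Finally, we compare our results with Kydland's rule for goals. At the optimal prices of a linear program that is primal and dual nondegenerate, division $j$ is confined to a face of dimension $r_j$. Its resource use is an affine function of $r_j$ of its coordinates. This gives a reference system in which all links are balances, so that $k_j=m_{0j}$ and

$$g=\min_\sigma\sum_j(r_j-m_{0j})^+.$$

If the faces are known to be exactly flat, the divisions can avoid goals by announcing the coefficients of their faces. Theorem 2 shows that no short conversation offers such an escape once the faces may bend within $\mathcal F$, however small the fixed $\eta$ is. For regular references, Kydland's number of goals under the best ordering is then asymptotically optimal.

## 4. Numerical Examples

1\. Three divisions form a chain. Divisions 1 and 2 share 14 units of one resource, and divisions 2 and 3 share 6 units of another. Let

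$$f_1(x)=f_3(x)=10x-\tfrac12x^2,\qquad f_2(a,b)=10(a+b)-\tfrac13(a^2+ab+b^2).$$

This reference is regular, with $m=2$ and $g=1$. The center announces the price $v_1=4$. Division 1 takes 6 units and leaves 8. The demands of division 2 are $10-2v_1+v_2$ and $10+v_1-2v_2$. It wants exactly the remaining 8 units when $v_2=6$, and it then uses 2 units of the second resource. Division 3 takes the remaining 4, which is its demand at that price.

The same method works throughout $\mathcal F$. Under the conditions of the Corollary, the center needs $(1+o(1))L$ bits. If instead all three divisions use both resources, (10) gives $g=2$.

2\. Let $s^2$ divisions form a square grid, $s\ge2$, with one resource for each pair of neighbors. Then $m=2s(s-1)$. In the row-by-row ordering the first corner needs two prices, and each non-corner division in the top row or left column needs one. Hence $g\le2s-2$.

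In any ordering, each of the $4(s-2)$ divisions with three neighbors contributes at least 1 to $\sum|o_j-m_{0j}|$. The first and last divisions each contribute at least 2 beyond this count. Thus $g=2s-2$. A regular $10\times10$ economy has 180 shared resources, and at high accuracy its center must supply the equivalent of 18 prices.

3\. In the third example of [11], where an ordering alone fails, the binding constraints are $2x_1+x_2=\frac52$ and $x_1+2x_2=\frac52$. We have $r_1=r_2=1$ and $g=1$, and the goal $x_1=\frac56$ restores coordination.

Now replace the terms $2x_j$ by privately known functions $2x_j+h_j(x_j)$ as in $\mathcal F$. One goal still suffices. By Theorem 2, any fixed number of messages of length polynomial in $L$ can save at most $O(\sqrt L)$ of its $L$ bits.

## 5. Conclusion

We have compared hierarchical decomposition with all procedures in which an informed center speaks and the divisions then confer. For regular, nearly affine models, and conversations with $T\log(TC)=o(L)$, the best ordering uses asymptotically the least possible central direction. The amount is determined by the pattern of couplings alone.

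The results concern a fixed organization at high accuracy, and the constants may be large when the reference is badly conditioned. The lower bound extends to every class of models containing $\mathcal F$, while the matching upper bound has been proved near regular references. The lower bound also uses the absence of a uniform bound on higher derivatives or, for linear programs, a number of activities that grows with the accuracy. Within these limits, coded signals, repeated turns and randomization give the divisions no more independence from the center, to first order, than a single pass through a well-chosen hierarchy.
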